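# A SHORT PROOF OF THE CURVATURE THEOREM FOR NON-BAYESIAN SOCIAL LEARNING

Claude

*Autonomous unpublished manuscript*

This paper gives an elementary proof of the main learning theorem of Molavi, Tahbaz-Salehi, and Jadbabaie (2018). Agents in a strongly connected network receive conditionally independent, finite-valued, full-support signals that jointly identify one of finitely many states. They pool beliefs using time-invariant, unanimous, weakly-separable rules. The theorem says that learning occurs almost surely if the rules have logarithmic curvature in $[-1,1]$, and can fail on either side of this interval. Our proof of learning uses one inequality twice: first to show that neighbors come to agree about the true state, and then to bound the odds of each false state by a decaying linear system. It also shows that learning is exponentially fast. A further argument establishes learning for time-varying rules that lie between the harmonic and arithmetic means, provided that the weights on neighbors are of a common, non-summable order.

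KEYWORDS: Social networks, non-Bayesian learning, logarithmic curvature, belief pooling.

## 1. INTRODUCTION

A GROUP OF PEOPLE may have enough evidence to settle a question that none of its members can settle alone. Whether they succeed depends on how they combine one another's opinions. Molavi, Tahbaz-Salehi, and Jadbabaie (2018), henceforth MTJ, identified a sufficient condition that does not depend on a particular pooling formula. Their Theorem 7, which we take as their main theorem, concerns time-invariant rules that are unanimous and weakly separable. It guarantees learning when the logarithmic curvature of each rule lies in $[-1,1]$, and it shows that neither bound can be dropped.

The proof of this guarantee is much more involved than its statement. It runs through seven lemmas (A.9–A.15 in MTJ). It constructs a nonlinear supermartingale from the limit of the iterated pooling map, using a theorem of Nussbaum (1988), and controls the derivatives of that limit using Chatterjee and Seneta (1977). It then shows by induction that agents' forecasts become correct at every horizon, and converts correct forecasts into correct beliefs using a lemma of Jadbabaie et al. (2012).

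In this paper, we show that none of these steps is needed. We keep, and reprove, MTJ's starting point: the curvature condition places each rule between a weighted harmonic mean and the arithmetic mean with the same weights. Two observations then finish the proof.

First, the gap between these two means, evaluated at the beliefs on the true state, is subtracted in every period from the expected odds against that state. Odds cannot become negative, so the gaps are summable and neighbors come to agree about the true state. Second, this agreement is all that is needed to bound the odds of a false state by a linear recursion. The recursion decays exponentially by Jensen's inequality.

The argument makes no reference to forecasts and uses no martingale convergence theorem. Its only input from matrix theory is that an irreducible stochastic matrix has a positive stationary vector. We also derive both negative parts of the theorem from a single two-agent example.

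As a separate result, we extend the first observation to rules that change over time. This gives a common proof of MTJ's Theorems 4 and 5, on the log-linear and DeGroot rules, under a weaker condition on the decay of the weights. The proof of the main theorem does not depend on this extension.

Our paper builds most directly on MTJ. The comparison with the two means is contained in their Lemmas A.9 and A.10. Their Lemma A.13 shows that a weighted sum of reciprocal beliefs is a supermartingale; our contribution is to retain a term in its drift that measures disagreement. Our counterexample uses the CES rules and the single informed agent discussed in their Section 4.3.

The closest subsequent work is by Oukaci, Rodríguez Farrés, and Cerquides (2026), who extended the positive part of the theorem to time-varying rules. They also start from the two mean bounds. They establish separately that beliefs on the true state stay away from zero and that agents who can distinguish a false state reject it, and they then treat the remaining agents. Our proof of the main theorem needs none of these three stages.

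Our second observation is related to work on the speed of DeGroot learning. Jadbabaie, Molavi, and Tahbaz-Salehi (2013) and Kayaalp et al. (2022) compared beliefs with products of random matrices of the kind used below. There, the comparison is made once learning is known to occur. We show that agreement about the true state already justifies it, so that it can be used to prove learning. Taking square roots to show that a mean-one product vanishes is a classical device that goes back to Kakutani (1948).

Section 2 describes the model, and Section 3 states and discusses the results. All proofs are in the Appendix.

## 2. SETUP

We work in the environment of MTJ's Section 4.3. There are $n$ agents and a finite set of states $\Theta$ with $|\Theta|\ge2$. In each period $t\ge1$, agent $i$ receives a signal $\omega_{it}$ from a finite set $S$. In state $\theta$, signals are independent across agents and periods, and $\omega_{it}$ has a full-support distribution $\ell_i^\theta$. Signals are *collectively informative*: whenever $\hat\theta\ne\theta$, some agent $k$ has $\ell_k^{\hat\theta}\ne\ell_k^\theta$.

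Agent $i$ sees the beliefs of the agents in a set $N_i$, which includes herself. The resulting directed network is strongly connected. These assumptions are maintained throughout.

### 2.1. *Social Learning Rules*

Let $\mu_{it}$ be agent $i$'s belief at time $t$, and write $\mu_t(\theta)=(\mu_{1t}(\theta),\dots,\mu_{nt}(\theta))'$. Initial beliefs are uniform. Under a *weakly-separable* rule, agent $i$ forms the interim belief

$$\zeta_{it}(\theta)=\frac{\psi_i(\mu_t(\theta))}{\sum_{\tilde\theta\in\Theta}\psi_i(\mu_t(\tilde\theta))}\tag{1}$$

and then applies Bayes' rule to her signal:

$$\mu_{i,t+1}(\theta)=\frac{\zeta_{it}(\theta)\,\ell_i^\theta(\omega_{i,t+1})}{m_{it}(\omega_{i,t+1})},\qquad m_{it}=\sum_{\tilde\theta\in\Theta}\zeta_{it}(\tilde\theta)\,\ell_i^{\tilde\theta}.\tag{2}$$

The aggregator $\psi_i:(0,\infty)^n\to(0,\infty)$ is smooth and homogeneous. It depends only on the coordinates in $N_i$ and is strictly increasing in each of them.[^1]

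A rule is *unanimous* if it returns the common belief whenever all its inputs coincide. By (1), this means that $\psi_i$ is homogeneous of degree 1. Rescaling $\psi_i$ does not change the rule, so we set $\psi_i(\mathbf 1)=1$, where $\mathbf 1$ is the vector of ones.

An agent *learns* the state if her belief on the true state tends to 1. She *mislearns* it if her belief on a false state tends to 1.

### 2.2. *Logarithmic Curvature*

Let $F_i(u)=\log\psi_i(e^{u_1},\dots,e^{u_n})$. For distinct $j,l\in N_i$, the *logarithmic curvature* of agent $i$'s rule is

$$\kappa_i^{(jl)}=-\frac{\partial_j\partial_lF_i}{\partial_jF_i\;\partial_lF_i}.$$

The requirement that the curvature lie in $[-1,1]$ thus says that

$$|\partial_j\partial_lF_i|\le\partial_jF_i\;\partial_lF_i\quad\text{everywhere, for all }j\ne l.\tag{3}$$

Both sides vanish if $j$ or $l$ is outside $N_i$. The CES aggregator $(\sum_ja_{ij}x_j^\xi)^{1/\xi}$ has constant curvature $\xi$. The cases $\xi=-1$, $\xi\to0$, and $\xi=1$ are the harmonic, log-linear, and DeGroot rules.

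## 3. INFORMATION AGGREGATION

### 3.1. *Time-Invariant Rules*

We begin with the only consequence of the curvature condition that we use.

**LEMMA 1:** *Suppose the rules are weakly separable and unanimous and satisfy* (3). *Let $a_{ij}=\partial_j\psi_i(\mathbf 1)$. Then $A=[a_{ij}]$ is stochastic, $a_{ij}>0$ exactly when $j\in N_i$, and*

$$\Big(\sum_j\frac{a_{ij}}{x_j}\Big)^{-1}\le\psi_i(x)\le\sum_ja_{ij}x_j\qquad\text{for all }x\in(0,\infty)^n.\tag{4}$$

The next result contains all three parts of MTJ's Theorem 7.

**THEOREM 1:** *Consider time-invariant, unanimous, weakly-separable rules.*

(a) *If all logarithmic curvatures lie in $[-1,1]$, then every agent learns the true state $\theta$ almost surely. Moreover, there is a constant $\gamma>0$ such that, almost surely, $\limsup_{t\to\infty}t^{-1}\log\mu_{it}(\hat\theta)\le-\gamma$ for all $i$ and all $\hat\theta\ne\theta$.*

(b) *For every $\xi<-1$, there is a two-agent environment with rules of curvature $\xi$ in which, with positive probability, both agents mislearn the state.*

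(c) *For every $\xi>1$, there is a two-agent environment with rules of curvature $\xi$ in which, almost surely, neither agent learns the state.*

To see why part (a) holds, let $p_{jt}=\mu_{jt}(\theta)$ be agent $j$'s belief on the true state. By (4), the worst that agent $i$ can do is to pool beliefs on false states arithmetically and beliefs on the true state harmonically. Even then, her interim odds against the truth fall short of the weighted average of her neighbors' odds by

$$\delta_{it}=\Big(\sum_ja_{ij}p_{jt}\Big)\Big(\sum_l\frac{a_{il}}{p_{lt}}\Big)-1=\sum_{j<l}a_{ij}a_{il}\Big(\frac{p_{jt}}{p_{lt}}+\frac{p_{lt}}{p_{jt}}-2\Big).\tag{5}$$

Every term in the last sum is nonnegative, and Bayesian updating preserves the expected odds. Disagreement therefore draws down a finite budget and must die out. Once it has, the arithmetic bound on beliefs becomes, up to a factor tending to 1, an arithmetic bound on odds. Bayes' rule is also linear in odds, so the whole update is dominated by a linear one.

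Parts (b) and (c) have a common source. A nonconstant likelihood ratio $r$ has mean 1, but $r^{|\xi|}$ has mean greater than 1 when $|\xi|>1$. If the informed agent receives a small weight, this creates a drift toward the false state. The drift appears near the truth when $\xi>1$, and near certainty in the false state when $\xi<-1$.

### 3.2. *Time-Varying Rules*

Now let agent $i$ use a deterministic aggregator $\psi_{it}$ in (1) at time $t$. Let $A_t=[a_{ijt}]$ be deterministic stochastic matrices with $a_{ijt}=0$ for $j\notin N_i$. As in MTJ, we say that the weights *decay at rate* $\lambda_t\in(0,1)$ if there are constants $\underline a,\overline a\in(0,1)$ such that, for all $i$ and $t$,

$$a_{ijt}\ge\underline a\lambda_t\quad\text{for }j\in N_i\setminus\{i\},\qquad\sum_{j\ne i}a_{ijt}\le\overline a\lambda_t.\tag{6}$$

**THEOREM 2:** *Suppose each $\psi_{it}$ satisfies* (4) *with weights $a_{ijt}$ that decay at rate $\lambda_t$. If $\sum_t\lambda_t=\infty$, then every agent learns the state almost surely.*

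Weighted geometric and arithmetic means satisfy (4), and $t\lambda_t\to\infty$ implies $\sum_t\lambda_t=\infty$. Theorem 2 therefore contains MTJ's Theorems 4 and 5. By Lemma 1, it also covers the time-varying rules with curvature in $[-1,1]$ for which Oukaci, Rodríguez Farrés, and Cerquides (2026) proved learning under $t\lambda_t\to\infty$.[^2]

Like the proof of MTJ's Theorem 5, our proof of Theorem 2 bounds one-period forecast errors and treats informed agents first. A variance estimate replaces their induction over forecast horizons.

## APPENDIX A: PROOFS

NOTATION: The true state is $\theta$, and all probabilities are conditional on it. The operators $\mathbb E_t$ and $\operatorname{Var}_t$ also condition on the signals up to time $t$. Beliefs at any given time take finitely many values, so all the expectations below exist. Vector inequalities hold coordinatewise. We write

$$p_{it}=\mu_{it}(\theta),\qquad r_{it}(\hat\theta)=\ell_i^{\hat\theta}(\omega_{it})/\ell_i^\theta(\omega_{it}).$$

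The ratio $r_{it}(\hat\theta)$ is positive, has mean 1, and is nonconstant exactly when $\ell_i^{\hat\theta}\ne\ell_i^\theta$. We use the fact that nonnegative random variables with summable expectations tend to zero almost surely.

### *Proof of Lemma 1*

Fix $i$ and drop it from the notation. Euler's identity gives $\sum_ja_j=\psi(\mathbf 1)=1$. Let $w_{jl}=x_jx_l\,\partial_j\partial_l\psi(x)$. For $j\ne l$, the chain rule and (3) give

$$w_{jl}=\psi\cdot(\partial_j\partial_lF+\partial_jF\,\partial_lF)\ge0.$$

Since $\partial_j\psi$ is homogeneous of degree 0, we also have $\sum_lw_{jl}=0$. Hence, for every $h\in\mathbb R^n$,

$$\sum_{j,l}w_{jl}h_jh_l=-\sum_{j<l}w_{jl}(h_j-h_l)^2\le0.$$

Thus $\psi$ is concave and lies below its tangent plane at $\mathbf 1$. This is the upper bound in (4).

Replacing $\psi(x)$ by $1/\psi(1/x_1,\dots,1/x_n)$ replaces $F(u)$ by $-F(-u)$. This preserves homogeneity, condition (3), and the value and gradient at $\mathbf 1$. The upper bound for the new function is the lower bound in (4).

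Finally, $a_j=0$ for $j\notin N_i$. For $j\in N_i$, we have $1<\psi(\mathbf 1+\mathbf e_j)\le1+a_j$, where $\mathbf e_j$ is the $j$th unit vector. *Q.E.D.*

### *Proof of Theorem 1*

#### *Proof of Part* (a)

By Lemma 1 and strong connectivity, $A$ is irreducible with a positive diagonal. So $A^n$ has positive entries, and there is a strictly positive probability vector $v$ with $v'A=v'$. For any $\hat\theta\ne\theta$, equations (1), (2), and (4) give

$$\frac{\mu_{i,t+1}(\hat\theta)}{p_{i,t+1}}\le r_{i,t+1}(\hat\theta)\Big(\sum_ja_{ij}\mu_{jt}(\hat\theta)\Big)\Big(\sum_l\frac{a_{il}}{p_{lt}}\Big).\tag{7}$$

*Step 1: Agreement about the true state.* Apply $\mathbb E_t$ to (7) and sum over $\hat\theta\ne\theta$. The left-hand side becomes $\mathbb E_t[1/p_{i,t+1}]-1$, and the right-hand side becomes $(1-\sum_ja_{ij}p_{jt})\sum_la_{il}/p_{lt}$. With $\delta_{it}$ as in (5), this reads

$$\mathbb E_t\Big[\frac1{p_{i,t+1}}\Big]\le\sum_l\frac{a_{il}}{p_{lt}}-\delta_{it}.\tag{8}$$

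Multiply by $v_i$, take expectations, and sum over $i$ and $t$. Since $v'A=v'$, the sum telescopes:

$$\sum_{t\ge0}\sum_iv_i\,\mathbb E\delta_{it}\le\sum_i\frac{v_i}{p_{i0}}<\infty.$$

Thus $\delta_{it}\to0$ almost surely, and (5) implies that

$$c_t:=\max_i\max_{j,l\in N_i}\frac{p_{jt}}{p_{lt}}\to1\quad\text{almost surely.}$$

*Step 2: Decay of the odds.* Fix $\hat\theta\ne\theta$. Let $y_{it}=\mu_{it}(\hat\theta)/p_{it}$ and $R_t=\operatorname{diag}(r_{1t}(\hat\theta),\dots,r_{nt}(\hat\theta))$. For $j\in N_i$, we have $p_{jt}\sum_la_{il}/p_{lt}\le c_t$. Hence (7) gives $y_{t+1}\le c_tR_{t+1}Ay_t$, and so

$$y_t\le c_0\cdots c_{t-1}\,z_t,\qquad\text{where }z_t=R_tA\cdots R_1A\,y_0.\tag{9}$$

By Step 1, $c_0\cdots c_{t-1}=e^{o(t)}$ almost surely. It remains to show that $z_t$ decays exponentially.

Let $M=R_nA\cdots R_1A$, and take any $z\ge0$ with $v'z=1$. By independence, $\mathbb E[v'Mz]=v'A^nz=1$. Choose an agent $k$ with $\ell_k^{\hat\theta}\ne\ell_k^\theta$. Given all signals other than $\omega_{kn}$, the variable $v'Mz$ is affine in the nonconstant ratio $r_{kn}(\hat\theta)$. Its slope is positive because $A^n$ has positive entries. So $v'Mz$ is not constant, and Jensen's inequality is strict:

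$$\mathbb E\sqrt{v'Mz}<1.$$

The left-hand side is continuous in $z$, so its maximum $\beta$ over the compact set $\{z\ge0:v'z=1\}$ is less than 1.

The vector $z_{t+n}$ is obtained by multiplying $z_t$ by an independent copy of $M$. Therefore,

$$\mathbb E\sqrt{v'z_{t+n}}\le\beta\,\mathbb E\sqrt{v'z_t}\qquad\text{for all }t.$$

Choose $\gamma>0$ with $e^{\gamma n/2}\beta<1$. Then $\sum_t\mathbb E\sqrt{e^{\gamma t}v'z_t}<\infty$, so $e^{\gamma t}z_t\to0$ almost surely. By (9),

$$\mu_{it}(\hat\theta)\le y_{it}\le e^{-\gamma t+o(t)}\quad\text{almost surely.}$$

Taking the smallest $\gamma$ over the finitely many false states completes the proof. *Q.E.D.*

#### *Proof of Parts* (b) *and* (c)

Let $\Theta=\{\theta,\hat\theta\}$, and let two agents observe each other. Agent 2's signals are uninformative. Agent 1 has any full-support distributions with $\ell_1^{\hat\theta}\ne\ell_1^\theta$, and we write $r_t=r_{1t}(\hat\theta)$. Both agents use

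$$\psi(x_1,x_2)=\big(ax_1^\xi+(1-a)x_2^\xi\big)^{1/\xi},$$

which has curvature $\xi$. To choose $a$, let

$$g(r)=\frac1{|\xi|}\log\big(1-a+ar^{|\xi|}\big).$$

As a function of $a$, the mean $\mathbb Eg(r_t)$ vanishes at $a=0$. Its derivative there is $(\mathbb Er_t^{|\xi|}-1)/|\xi|$, which is positive by strict convexity. Fix $a\in(0,1)$ so small that $\bar g:=\mathbb Eg(r_t)>0$, whichever of the two states is the true one.

The agents share an interim belief $\zeta_t$. Let $X_t=\log(\zeta_t(\hat\theta)/\zeta_t(\theta))$. Each agent's posterior log odds at time $t+1$ differ from $X_t$ by a bounded amount. So she learns exactly when $X_t\to-\infty$, and she mislearns exactly when $X_t\to+\infty$. By (1), (2), and homogeneity,

$$X_{t+1}=X_t+G(X_t,r_{t+1}),\qquad G(x,r)=\log\frac{\psi(r,d)}{\psi(1,d)},\qquad d=\frac{1+re^x}{1+e^x}.$$

Since $r_t$ takes finitely many values, the limits of $G$ below are uniform in $r$.

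Suppose $\xi>1$. As $x\to-\infty$, we have $d\to1$ and $G(x,r)\to\log\psi(r,1)=g(r)$. On the event $\{X_t\to-\infty\}$, the strong law of large numbers therefore gives $X_t/t\to\bar g>0$ almost surely. So this event has probability zero, which proves (c).

Suppose $\xi<-1$. As $x\to+\infty$, we have $d\to r$ and $G(x,r)\to-\log\psi(1/r,1)=g(r)$. Choose $x_0$ such that $G(x,r)\ge g(r)-\bar g/2$ for all $x\ge x_0$. The random walk with increments $g(r_t)-\bar g/2$ tends to $+\infty$ almost surely. Hence, for some $L>0$, it stays above $-L$ forever with positive probability.

If $X_T\ge x_0+L$, then induction shows that $X_{T+t}-X_T$ dominates this walk, restarted at time $T$, as long as the walk stays above $-L$. So, given $X_T\ge x_0+L$, we have $X_t\to+\infty$ with positive probability.

It remains to reach $x_0+L$. Take a signal with ratio $r>1$. The function $G(\cdot,r)$ is positive and continuous, so the iterates of $x\mapsto x+G(x,r)$ increase and have no finite limit. A finite initial run of this signal thus brings $X_t$ above $x_0+L$. Such a run has positive probability, which proves (b). *Q.E.D.*

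### *Proof of Theorem 2*

We first need a substitute for the stationary vector. The construction is standard: the vectors $v_t$ are Kolmogorov's (1936) absolute probabilities, and the randomization is that of DeMarzo, Vayanos, and Zwiebel (2003), also used by MTJ. Write $A_{T:t}=A_{T-1}\cdots A_t$.

**LEMMA A.1:** *Suppose* (6) *holds and $\sum_t\lambda_t=\infty$. There is $\alpha>0$ such that $\liminf_{T\to\infty}(A_{T:t})_{ij}\ge\alpha$ for all $i,j,t$. There are also probability vectors $v_t\ge\alpha\mathbf 1$ with $v_{t+1}'A_t=v_t'$.*

PROOF: By (6), $A_t=(1-\lambda_t)I+\lambda_tB_t$, where $B_t$ is stochastic and its $(i,j)$ entry is at least $\eta=\min\{\underline a,1-\overline a\}$ for $j\in N_i$. By strong connectivity, every product of at least $n$ such matrices has all entries at least $\alpha=\eta^n$.

The matrix $A_{T:t}$ is the expectation of the product in which each $B_\tau$ is kept independently with probability $\lambda_\tau$. By the second Borel–Cantelli lemma, the probability that at least $n$ factors are kept tends to 1 as $T\to\infty$. This proves the first claim. For the second, use a diagonal argument to find a sequence of values of $T$ along which $n^{-1}\mathbf 1'A_{T:t}$ converges for every $t$, and call the limit $v_t'$. *Q.E.D.*

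Below, $c$ and $C$ are positive deterministic constants that do not depend on $t$ and may change from line to line. The same holds for the constants implicit in $O(\cdot)$. By full support, the forecasts $m_{it}(\omega)$ are uniformly bounded away from zero.

*Step 1: Pooling errors and forecast errors.* By (2), $\mathbb E_t[1/p_{i,t+1}]=1/\zeta_{it}(\theta)$. Define

$$s_{it}=\sum_j\frac{a_{ijt}}{p_{jt}}-\frac1{\zeta_{it}(\theta)},\qquad s_t=\max_is_{it},\qquad V_t=\sum_i\frac{v_{it}}{p_{it}}.$$

The derivation of (8) used only (4), so $s_{it}\ge\delta_{it}\ge0$, where $\delta_{it}$ is now computed with the weights $a_{ijt}$. Moreover, $\mathbb E_tV_{t+1}=V_t-\sum_iv_{i,t+1}s_{it}\le V_t-\alpha s_t$. Thus $V_t$ is a nonnegative supermartingale, and $\sum_t\mathbb Es_t<\infty$.

Let $Z_{it}$ be the denominator in (1). By (4), we have $Z_{it}\le1$ and $1/\zeta_{it}(\theta)\le Z_{it}\sum_ja_{ijt}/p_{jt}$. It follows that $s_{it}\ge1-Z_{it}$. The probability vectors $\zeta_{it}$ and $\sum_ja_{ijt}\mu_{jt}$ both dominate the vector $\psi_{it}(\mu_t(\cdot))$, whose mass is $Z_{it}$. Hence, for every state $\tilde\theta$,

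$$\Big|\zeta_{it}(\tilde\theta)-\sum_ja_{ijt}\mu_{jt}(\tilde\theta)\Big|\le1-Z_{it}\le s_t.\tag{10}$$

Next, $1/\zeta_{it}(\theta)\le\sum_ja_{ijt}/p_{jt}=(1+\delta_{it})/\sum_ja_{ijt}p_{jt}$. Concavity of the logarithm then gives

$$\log\zeta_{it}(\theta)\ge\sum_ja_{ijt}\log p_{jt}-s_t.$$

By (2), $\mathbb E_t\log p_{i,t+1}=\log\zeta_{it}(\theta)+D(\ell_i^\theta\|m_{it})$, where $D$ is relative entropy. Let $e_t=\max_{i,\omega}|m_{it}(\omega)-\ell_i^\theta(\omega)|$. Pinsker's inequality, in the form $D(P\|Q)\ge2\max_\omega|P(\omega)-Q(\omega)|^2$, yields

$$\mathbb E_t\sum_iv_{i,t+1}\log p_{i,t+1}\ge\sum_iv_{it}\log p_{it}-s_t+2\alpha e_t^2.$$

The logarithms are nonpositive, so telescoping gives $\sum_t\mathbb Ee_t^2<\infty$.

*Step 2: Informed agents.* Fix $\hat\theta\ne\theta$. Let $K=\{k:\ell_k^{\hat\theta}\ne\ell_k^\theta\}$ and $b_t=\max_{k\in K}\zeta_{kt}(\hat\theta)$. By (2),

$$\mathbb E_t\mu_{i,t+1}(\hat\theta)-\zeta_{it}(\hat\theta)=\zeta_{it}(\hat\theta)\sum_\omega\frac{\big(\ell_i^{\hat\theta}(\omega)-m_{it}(\omega)\big)\big(\ell_i^\theta(\omega)-m_{it}(\omega)\big)}{m_{it}(\omega)}.$$

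The right-hand side is $O(b_te_t)$ for $i\in K$ and $O(e_t^2)$ for $i\notin K$. Together with (10), this gives

$$\varepsilon_t:=\big\|\mathbb E_t\mu_{t+1}(\hat\theta)-A_t\mu_t(\hat\theta)\big\|_\infty\le s_t+C(b_te_t+e_t^2).\tag{11}$$

In particular, $U_t=v_t'\mu_t(\hat\theta)\in[0,1]$ satisfies $|\mathbb E_tU_{t+1}-U_t|\le\varepsilon_t$.

For $k\in K$, equation (2) also gives $\mu_{k,t+1}(\hat\theta)=\zeta_{kt}(\hat\theta)r_{k,t+1}(\hat\theta)+O(e_t)$, and $r_{k,t+1}(\hat\theta)$ has a fixed positive variance. By independence across agents and the inequality $\operatorname{Var}(X+Y)\ge\frac12\operatorname{Var}X-\operatorname{Var}Y$,

$$\operatorname{Var}_tU_{t+1}\ge\alpha^2\max_{k\in K}\operatorname{Var}_t\mu_{k,t+1}(\hat\theta)\ge cb_t^2-Ce_t^2.$$

Consequently,

$$\mathbb E_tU_{t+1}^2-U_t^2\ge\operatorname{Var}_tU_{t+1}-2\varepsilon_t\ge\frac c2\,b_t^2-C(s_t+e_t^2),$$

where the term $b_te_t$ in (11) is absorbed by the inequality of arithmetic and geometric means. Since $U_t^2\le1$, telescoping and Step 1 give $\sum_t\mathbb Eb_t^2<\infty$. Then (11) gives $\sum_t\mathbb E\varepsilon_t<\infty$.

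*Step 3: All agents.* By the definition of $\varepsilon_t$, for $T>t$,

$$\mathbb E\mu_T(\hat\theta)\ge A_{T:t}\,\mathbb E\mu_t(\hat\theta)-\Big(\sum_{\tau\ge t}\mathbb E\varepsilon_\tau\Big)\mathbf 1.$$

For $k\in K$, we have $\mathbb E\mu_{kT}(\hat\theta)\le C\,\mathbb Eb_{T-1}\to0$. Taking the $k$th coordinate, letting $T\to\infty$, and using Lemma A.1, we obtain

$$\alpha\sum_j\mathbb E\mu_{jt}(\hat\theta)\le\sum_{\tau\ge t}\mathbb E\varepsilon_\tau.$$

The right-hand side tends to zero as $t\to\infty$. Since $\hat\theta$ was arbitrary, every $p_{it}$ tends to 1 in probability, and so does $V_t$. A nonnegative supermartingale converges almost surely, so $V_t\to1$ almost surely. Finally, $0\le\alpha(1/p_{it}-1)\le V_t-1$ shows that $p_{it}\to1$ almost surely for every $i$. *Q.E.D.*

## REFERENCES

CHATTERJEE, S., AND E. SENETA (1977): "Towards Consensus: Some Convergence Theorems on Repeated Averaging," *Journal of Applied Probability*, 14, 89–97.

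DEMARZO, P. M., D. VAYANOS, AND J. ZWIEBEL (2003): "Persuasion Bias, Social Influence, and Unidimensional Opinions," *Quarterly Journal of Economics*, 118, 909–968.

JADBABAIE, A., P. MOLAVI, A. SANDRONI, AND A. TAHBAZ-SALEHI (2012): "Non-Bayesian Social Learning," *Games and Economic Behavior*, 76, 210–225.

JADBABAIE, A., P. MOLAVI, AND A. TAHBAZ-SALEHI (2013): "Information Heterogeneity and the Speed of Learning in Social Networks," Working paper.

KAKUTANI, S. (1948): "On Equivalence of Infinite Product Measures," *Annals of Mathematics*, 49, 214–224.

KAYAALP, M., Y. İNAN, E. TELATAR, AND A. H. SAYED (2022): "On the Arithmetic and Geometric Fusion of Beliefs for Distributed Inference," arXiv:2204.13741.

KOLMOGOROV, A. (1936): "Zur Theorie der Markoffschen Ketten," *Mathematische Annalen*, 112, 155–160.

MOLAVI, P., A. TAHBAZ-SALEHI, AND A. JADBABAIE (2018): "A Theory of Non-Bayesian Social Learning," *Econometrica*, 86, 445–490.

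NUSSBAUM, R. D. (1988): *Hilbert's Projective Metric and Iterated Nonlinear Maps*. Memoirs of the American Mathematical Society, Vol. 75.

OUKACI, S., P. RODRÍGUEZ FARRÉS, AND J. CERQUIDES (2026): "Non-Bayesian Social Learning With Heterogeneous and Time-Varying Aggregation Rules," arXiv:2610.13611.

URIBE, C. A., AND A. JADBABAIE (2018): "On Increasing Self-Confidence in Non-Bayesian Social Learning Over Time-Varying Directed Graphs," arXiv:1812.09819.

[^1]: MTJ define $\psi_i$ on $[0,1]^n$. Beliefs remain strictly positive, so values at points with a zero coordinate play no role, and homogeneity extends $\psi_i$ to the positive orthant. Strict increase in neighbors' beliefs is their monotonicity requirement. Two continuous derivatives suffice for our argument.

[^2]: For the log-linear rule, Uribe and Jadbabaie (2018, Corollary 7) state a failure of learning under a condition that, on a fixed network, reads $\lim_tt\lambda_t<\infty$. Their argument uses $\sum_t\lambda_t<\infty$, so it does not apply to weights of order $1/t$, which Theorem 2 covers.
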